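# Output-Sensitive Local Solvers for Random-Walk Diffusions and Diagonally Dominant Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Local solvers for graph diffusion equations (GDEs) are motivated by the observation that diffusion vectors concentrate on few nodes. We prove that, for random-walk diffusions on undirected, unweighted graphs, this concentration alone guarantees a fast solver.

Let $f$ be any mixture of the walk distributions from a seed, such as Personalized PageRank or the heat kernel, with a generating function that we can evaluate. Suppose that an unknown set of volume $\mu$ carries all but $\epsilon$ of its mass. For every integer $q\ge1$ and fixed $\eta>0$, we compute $f$ to $\ell_1$ error $(1+\eta)\epsilon$ with $\mu^{1+1/q}\log^{O(q)}(\mu/\epsilon)$ expected arithmetic operations. The graph size, damping factor and temperature do not appear. On bounded-degree graphs, writing down an $\epsilon$-approximation already takes time proportional to the least such $\mu$.

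For strictly column diagonally dominant systems, which may be weighted, directed and signed, we obtain a similar running time when the right-hand side is sparse. Up to an arbitrarily small additive term, our $\ell_1$ residual is within $1+\eta$ of the best residual of any vector of support volume $\mu$. The dominance margin enters only through logarithms. Finally, we show that concentration does not suffice for Katz centrality near its spectral threshold, or for PageRank on directed graphs.

## 1 Introduction

Personalized PageRank (PPR), the heat kernel (HK) and Katz centrality score each node by how much of a diffusing quantity reaches it. They are used in clustering, in ranking and in the propagation step of graph neural networks (GNNs). Bai, Zhou, Yang and Xiao [3] study them as cases of one graph diffusion equation,

$$f=\sum_{k\ge0}c_kM^k\mathbf s,\qquad c_k\ge0, \tag{1}$$

with propagation matrix $M$ and source $\mathbf s$. They measure that $f$ is strongly localized on real graphs, and they design local solvers to exploit this.

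Their runtime bounds, however, do not involve the localization of $f$. One is the worst-case bound $1/(\alpha\epsilon)$, and the other depends on the sets that the solver happens to visit. Later work improved the worst case for PPR to $\epsilon^{-1-o(1)}$, assuming idealized linear solves [15]. At high precision even this exceeds the size of the graph, however concentrated $f$ is. Bai et al. leave open both the high-precision regime and the analysis of other GDEs.

We ask: *can a diffusion vector be computed in about the time needed to write down its significant entries?* The solver is not told where those entries are. It cannot afford to simulate the diffusion step by step, or to sample walks until rare events appear. **Our results are as follows.**

- **Random-walk GDEs (Theorem 3.3).** Let the graph be undirected and unweighted, $M=AD^{-1}$ and $\sum_k c_k=1$. Let $\operatorname{tail}_\mu(f)$ be the mass of $f$ outside the best set of volume $\mu$. For a sparse source, in time $\mu^{1+1/q}\log^{O(q)}(\mu/\delta)$ we obtain
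$$\|D^{-1}(\hat f-f)\|_\infty\le\frac{\operatorname{tail}_\mu(f)+\delta}{\mu}.$$
The customary local guarantee has $1$ in the numerator.

- **Near-optimality on each instance (Corollary 3.4).** In the same setting the solver finds the right $\mu$ itself. On bounded-degree graphs its time for $\ell_1$ error $(1+\eta)\epsilon$ is, up to logarithms of $1/\epsilon$, almost linear in the size of the sparsest $\epsilon$-approximation.

- **Diagonally dominant systems (Theorem 3.5).** For a strictly column diagonally dominant matrix and a sparse right-hand side, we compete in $\ell_1$ residual with every vector of support volume $\mu$. The time is almost linear in $\mu$ and has no polynomial dependence on a condition number.

- **Limits (Proposition 5.1).** For Katz centrality near $1/\|A\|_2$, and for directed PPR, a vector concentrated on $O(1)$ nodes can need $\Omega(n)$ queries.

*Appendix A discusses related work, and Appendix B contains the proofs.*

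## 2 GDEs, Measures of Localization, and Known Solvers

**Notations.** The node set is $V$, with $|V|=n$. A matrix is accessed by columns. We write $d_v$ for the number of nonzeros in column $v$, or $1$ if it is empty. Learning $d_v$ costs $O(1)$ and reading the column costs $O(d_v)$. For a graph with adjacency matrix $A$, $d_v$ is the degree and $D=\operatorname{diag}(d)$.

Put $x(S)=\sum_{v\in S}x_v$ and $\operatorname{vol}(S)=d(S)$. Vector inequalities and minima are entrywise, and $\|M\|_1$ is the largest absolute column sum. Let $I_S$ be the coordinate projection onto $S$ and $M_S=I_SMI_S$, with the convention $M_S^0=I_S$.

Time counts queries and unit-cost real arithmetic, including square roots. All our algorithms take an integer $q\ge1$. We write $\tilde O(X)=X\Lambda^{O(q)}$, with absolute constants, where $\Lambda\ge2$ is a logarithm specified in each statement. We may assume $q\le\Lambda$, since a larger $q$ only weakens the bounds.

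**Random-walk GDEs.** Let the graph be simple, undirected and connected, with $n\ge2$, and let $P=AD^{-1}$. We call (1) a *random-walk GDE* if $M=P$, $\sum_kc_k=1$ and $\mathbf s$ is a probability vector. The coefficients are given through evaluations of $F(z)=\sum_kc_kz^k$ on $[-1,1]$.

| Equation | $F(z)$ |
|---|---|
| PPR | $\alpha/(1-(1-\alpha)z)$ |
| HK | $e^{-\tau(1-z)}$ |
| $k$-step walk | $z^k$ |

**Localization.** For a probability vector $f$, define

$$\operatorname{tail}_\mu(f)=\min_{\operatorname{vol}(U)\le\mu}f(V\setminus U),\qquad \operatorname{loc}_\epsilon(f)=\min\{\mu:\operatorname{tail}_\mu(f)\le\epsilon\}.$$

Bai et al. use the participation ratio $p(f)=\|f\|_2^4/(n\|f\|_4^4)$ instead. Since $\|f\|_2^2\le\|f\|_\infty\le\|f\|_4$,

$$p(f)\le\frac1{n\|f\|_\infty^2}. \tag{2}$$

Thus every single-seed PPR vector on every graph has $p(f)\le1/(\alpha^2n)$. The ratio cannot tell easy instances from hard ones, which is why we work with tails.

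**Known local solvers.** For PPR with error $\|D^{-1}(\hat f-f)\|_\infty\le\epsilon$, local push takes $O(1/(\alpha\epsilon))$ time [2]. Accelerated methods take $1/(\sqrt\alpha\epsilon)$ up to logarithms [8, 25]. Li, Xu, Yang and Zhou [15] reach $\epsilon^{-1-o(1)}$ in a model where exact symmetric diagonally dominant solves are charged nearly linear time. The solvers for HK and general coefficients in [13, 22, 23, 24] depend at least polynomially on the diffusion time.

**Global solvers.** We use one algorithmic result as a black box.

**Fact 2.1** ([6], with the reductions of [7]; see also [1]). *Suppose that $\|M\|_1\le1-\alpha$, and that the dimension and the number of nonzeros of $M$ are at most $z$. Given $b$ and $\zeta\in(0,1)$, one can find $x$ with $\|b-(I-M)x\|_1\le\zeta\|b\|_1$ in expected time $z\log^{O(1)}(4z/(\alpha\zeta))$.*

Negative entries are removed by the usual doubling of variables. The residual can be checked, so a failed run is simply repeated. For random-walk GDEs, the symmetric solver of Spielman and Teng [20] suffices.

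## 3 Output-Sensitive Solvers via Spreading Sets

### 3.1 The spreading process

Let $Q=I-M$ with $\|M\|_1\le1-\alpha$. For $S\subseteq V$, put

$$G_S=\sum_{k\ge0}M_S^k,\qquad R_S=I-QG_S=(I-I_S)(I+MG_S).$$

Then $G_Sb$ solves $Qx=b$ on $S$ with $x=0$ elsewhere, and $R_Sb$ is the residual left outside $S$.

**Definition 3.1 (Spreading set).** Let $M\ge0$, and let $w\ge d$ be a vector of *capacities*. A set $S$ *spreads* $\sigma\ge0$ if some $x\ge0$ supported in $S$ satisfies $\sigma-Qx\le w$.

Every superset of such a set also spreads $\sigma$. Our procedure finds $S$ without computing the witness $x$, so it tolerates inexact solves. For $\|\sigma\|_1\le N$, set

$$B=\lceil N^{1/q}\rceil,\qquad H=6+5\lceil\log_2(1+B^q/\alpha)\rceil,\qquad T=2BH.$$

> **Spread**$(\sigma,\ell)$, for $\|\sigma\|_1\le B^\ell$
>
> 1. If $\ell=0$, return $\emptyset$. Otherwise let $\bar\sigma=\sigma/(2B)$ and $S_0=\emptyset$.
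> 2. For $t=0,\dots,T-1$:
>    - Compute $\tilde\sigma_t\ge R_{S_t}\bar\sigma$ with $\|\tilde\sigma_t\|_1\le B^{\ell-1}$.
>    - Let $\sigma_t'$ keep only the entries with $\tilde\sigma_t(v)>w_v$.
>    - Set $S_{t+1}=S_t\cup\text{Spread}(\sigma_t',\ell-1)\cup\{v:\sum_{i\le t}\tilde\sigma_i(v)\ge w_v\}$.
> 3. Return $S_T$.

**Theorem 3.2 (Properties of Spread).** *Let $M\ge0$, $\|M\|_1\le1-\alpha$ and $w\ge d$. Let $\sigma\ge0$ have $z$ nonzeros and $\|\sigma\|_1\le N$, where $N\ge2$. Put $\Lambda=\log_2(2(N+z)/\alpha)$. Then Spread$(\sigma,q)$ returns a set $S$ that spreads $\sigma$, with*

$$w(S)\le N\cdot O\big(q+\log(N/\alpha)\big)^q.$$

*It reads only columns in $S$ and takes expected time $\tilde O(N^{1/q}(N+z))$.*

The proof charges leftover mass to nodes whose potential doubles. This charging idea, and recursion on smaller volumes, are due to Li et al. [15]. We need a version with general sources and capacities, since these drive the next two results.

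### 3.2 Random-walk GDEs via spreading the exit distribution

**Theorem 3.3 (Tail bound for random-walk GDEs).** *Let the graph be simple, undirected and connected. Let $\mu\ge2$ be an integer, $\delta\in(0,1)$ and $\Lambda=\log_2(2\mu/\delta)$. Let $\mathbf s$ be a probability vector with at most $\mu$ nonzeros.*

*With $\tilde O(\mu)$ queries and expected time $\tilde O(\mu^{1+1/q})$, one can find a set $S$ of volume $\tilde O(\mu)$ with the following property. For every random-walk GDE $f$ with source $\mathbf s$, a further $\tilde O(\mu)$ expected time and $\Lambda^{O(1)}$ evaluations of $F$ give a vector $\hat f$, supported in $S$, such that*

$$\|D^{-1}(\hat f-f)\|_\infty\le\frac{\operatorname{tail}_\mu(f)+\delta}{\mu}, \tag{3}$$

$$\|\hat f-f\|_1\le\Big(1+\frac{\mu_0}{\mu}\Big)\operatorname{tail}_{\mu_0}(f)+\delta\quad\text{for all }\mu_0\le\mu, \tag{4}$$

$$\|\hat f-f\|_1\le1-\hat f(V)+\delta. \tag{5}$$

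The solver keeps a set $S$ and discards the walks that leave it. Suppose the discarded mass is $E$. We enlarge $S$ to spread the exit distribution of these walks, rescaled to mass about $\mu$. The cost of this does not depend on how small $E$ is.

The new error at $v$ is then at most about $Ed_v/(2\mu)$, and it is also at most $f_v$. Use the first bound on the unknown best set and the second bound outside it. This gives $E_{\rm new}\le E/2+\operatorname{tail}_\mu(f)$, so the error falls geometrically until it reaches the order of the tail.

Inequality (5) is a stopping test, so $\mu$ need not be known.

**Corollary 3.4 (Runtime in terms of the output).** *Let $f$ be a single-seed random-walk GDE, and let $\epsilon,\eta\in(0,1)$. Put $\mu^*=\operatorname{loc}_\epsilon(f)$ and $\Lambda=\log_2(4\mu^*/(\eta\epsilon))$. Without knowing $\mu^*$, one can compute $\hat f$ with $\|\hat f-f\|_1\le(1+\eta)\epsilon$ in expected time $\tilde O((\mu^*/\eta)^{1+1/q})$, using $\Lambda^{O(1)}$ evaluations of $F$.*

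Every vector within $\epsilon$ of $f$ in $\ell_1$ has support volume at least $\mu^*$. So on a bounded-degree graph, any algorithm with explicit output needs $\Omega(\mu^*)$ time for error $\epsilon$, on every instance.

**Remark.** Take $q=\lceil\sqrt{\log\mu}\,\rceil$. If $\log(1/\delta)$ is polylogarithmic in $\mu$, the time in Theorem 3.3 is $\mu^{1+o(1)}$. Bounding the tail by $1$ gives degree-normalized error $\epsilon$ in time $\epsilon^{-1-o(1)}$. If $\operatorname{tail}_\mu(f)\le\mu^{-a}$ for a fixed $a>0$, the time drops to $\epsilon^{-1/(1+a)-o(1)}$. If $\operatorname{tail}_\mu(f)\le e^{-\mu^a}$, then $q=1$ gives time polylogarithmic in $1/\epsilon$.

### 3.3 Diagonally dominant systems via reweighted capacities

With signs, a solution can be sparse through cancellation even though its positive and negative parts diffuse widely. The next theorem exploits such cancellation. Every strictly column diagonally dominant matrix has the form $I-M$ with $\|M\|_1<1$ after its columns are scaled.

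**Theorem 3.5 (Competing with every sparse solution).** *Let $M$ be any real matrix with $\|M\|_1\le1-\alpha$, where $\alpha>0$, and let $Q=I-M$. Let $\mu\ge2$, let $b$ have at most $\mu$ nonzeros, and let $\eta,\delta\in(0,1)$. Put $\Lambda=\log_2(2\mu/(\alpha\eta\delta))$. In expected time $\tilde O((\mu/\eta^2)^{1+1/q})$, one can find $\hat x$ of support volume $\tilde O(\mu/\eta)$ with*

$$\|b-Q\hat x\|_1\le(1+\eta)\min_{\operatorname{vol}(\operatorname{supp}x)\le\mu}\|b-Qx\|_1+\delta\|b\|_1.$$

Here the correction that is still needed may occupy the entire current set. A direct iteration would therefore multiply the volume in every phase. We give the current set much smaller capacities than the rest of the graph, which makes the growth additive.

## 4 Applications to Dynamic PPR and GNN Propagation

**Dynamic PPR.** Suppose a batch of edge events changes the PPR matrix from $Q$ to $Q'$. A stored estimate $x$ gains the signed residual $b=(Q-Q')x$. Its number of nonzeros is at most the sum of the old and new degrees of the modified nodes. For any $\mu$ at least this large, Theorem 3.5 removes $b$ almost as well as the best correction of volume $\mu$, in time almost linear in $\mu$. The graph may be directed and weighted.

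**GNN propagation.** APPNP with a sparse signed feature vector $x$ is the system $(I-(1-\alpha)P)D^{1/2}f=\alpha D^{1/2}x$, so Theorem 3.5 applies. It also applies to Katz centrality with $\alpha<1/d_{\max}$, the range analyzed in [3]. If nonnegative coefficients $c_k$ are learned during training, the set of Theorem 3.3 is computed once and serves all their values.

## 5 When Localization Is Not Enough

Corollary 3.4 fails for two neighboring classes of GDEs.

**Proposition 5.1.** *For infinitely many $n$, each setting below has a family of bounded-degree instances whose normalized solution $\bar f=f/\|f\|_1$ satisfies $p(\bar f)=O(1/n)$ and $\operatorname{loc}_\epsilon(\bar f)=O(1/\epsilon)$ for all $\epsilon\in[2/n,1)$. Approximating $\bar f$ on the family to $\ell_1$ error $1/6$, with probability $2/3$, takes $\Omega(n)$ queries.*

1. *Katz centrality $f=(I-\alpha A)^{-1}e_s$ on undirected graphs, with $1-\alpha\|A\|_2=n^{-C}$ for a constant $C$.*
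2. *PPR on directed graphs with self-loops allowed, with $\alpha=n^{-2}$.*

Part 2 explains why Theorem 3.5 is stated for residuals rather than errors.

## 6 Limitations and Conclusion

For random-walk diffusions on undirected graphs, localization of the answer in $\ell_1$ is enough to compute it locally, at any precision and any diffusion time. For strictly column diagonally dominant systems, the existence of a sparse vector with small residual is enough to find a comparable one.

The bounds allow a factor $1+\eta$ in the error and a subpolynomial factor in the time. They measure volume, so the comparison with output size requires bounded degrees. We count arithmetic operations rather than bits. The logarithmic factors are large, and we have run no experiments. It is open whether these tail and residual guarantees can be achieved in $\mu\operatorname{polylog}$ time, and whether a GPU-friendly solver can achieve them.

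## A Related Work

**Localization.** Nassar, Kloster and Gleich [17] study sparse $\ell_1$ approximations of PPR under assumptions on the degree sequence. In the worst case, $\ell_1$ approximation of diffusions has a linear query barrier [26]. Corollary 3.4 bounds the cost on each instance, with no assumption on the degrees.

**Local methods.** The methods of [10, 16] have bounds in terms of the support of the $\ell_1$-regularized PPR solution. They pay a power of $1/\alpha$ or at least the square of the support size. Linear solves on a growing set appear in [8, 15, 16]. The closest work is [15], whose doubling argument we adapt in Section B.2. Definition 3.1 is the stabilization condition of the divisible sandpile [14].

**Sparse approximation.** Guarantees of the forms (3) and (4) come from streaming and sparse recovery [4]. Running times governed by the best sparse approximation are known for the Fourier transform [11] and for well-conditioned wavelet discretizations [5]. Greedy and thresholding methods for sparse regression lose powers of a condition number in the sparsity [12, 18], and the general least-squares problem is hard even with much slack [9].

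**Matrix functions.** The reduction of the matrix exponential to a few linear solves is from [19]. Lemma B.7 treats general coefficients using the classical Takenaka–Malmquist expansion [21], with geometrically spaced poles in the manner of Zolotarev and Newman.

## B Missing Proofs

### B.1 Residual operators

Let $R_S^+$ be the operator $R_S$ built from the entrywise absolute value $|M|$.

**Lemma B.1.** *Suppose $\|M\|_1\le1-\alpha$.*

1. *$|R_S|\le R_S^+$ entrywise, and $\|R_S\|_1\le1$. If $b$ vanishes on $S$, then $R_Sb=b$.*
2. *If $\operatorname{supp}x\subseteq S$, then $R_SQx=0$. Hence $R_{S'}R_S=R_{S'}$ for $S\subseteq S'$.*
3. *Let $\zeta\in(0,1]$ and $z=1+\operatorname{vol}(S)+|\operatorname{supp}b|$. In expected time $z\log^{O(1)}(4z/(\alpha\zeta))$, one can compute $x$ supported in $S$ and $\tilde r\ge|R_Sb|$ with at most $z$ nonzeros, such that $\|b-Qx\|_1$ and $\|\tilde r\|_1$ are both at most $\|R_Sb\|_1+\zeta\|b\|_1$.*

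*Proof.* The formula $R_S=(I-I_S)(I+MG_S)$ gives the first and last claims of part 1. For $M\ge0$ we have $R_S\ge0$ and $\mathbf 1^\top Q\ge0$, so $\mathbf 1^\top R_S=\mathbf 1^\top-\mathbf 1^\top QG_S\le\mathbf 1^\top$. Applied to $|M|$, this gives the norm bound. Part 2 follows from $G_SQx=x$.

For part 3, put $\zeta'=\zeta/(\operatorname{vol}(S)+2)$. Fact 2.1 on $S$ gives $b-Qx=e+r$, where $e$ is supported in $S$, $r$ vanishes on $S$, and $\|e\|_1\le\zeta'\|b\|_1$. By parts 1 and 2, $R_Sb=r+R_Se$. The vector $R_Se$ has norm at most $\zeta'\|b\|_1$ and is supported on the at most $\operatorname{vol}(S)$ out-neighbors of $S$. Obtain $\tilde r$ from $|r|$ by adding $\zeta'\|b\|_1$ at each of them. ∎

### B.2 Proof of Theorem 3.2

Lemma B.1 with $\zeta=1$ provides $\tilde\sigma_t$, since $2\|\bar\sigma\|_1\le B^{\ell-1}$. So every recursive call meets its precondition.

**Correctness.** We use induction on $\ell$. If $\ell=0$, then $\sigma\le\mathbf 1\le w$, and $x=0$ is a witness.

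Let $\ell\ge1$ and $m=B^{\ell-1}$. For $0\le t\le T$, put $x_t=G_{S_t}\bar\sigma$ and $\sigma_t=\bar\sigma-Qx_t$. Then $0=x_0\le x_1\le\dots\le x_T$, and $\sigma_t$ vanishes on $S_t$.

For $t<T$, induction gives $u_t\ge0$ supported in $S_{t+1}$ with $\sigma_t'-Qu_t\le w$. Put $X_t=x_t+u_t$. Since $\sigma_t\le\sigma_t'+w$,

$$\bar\sigma-QX_t=\sigma_t-Qu_t\le2w.$$

Let $y=\alpha x_T/m$. Since $\|G_{S_T}\|_1\le1/\alpha$, we have $\|y\|_1\le1$, and so $My\le\mathbf 1\le w$. Define

$$z_t=\min\{x_{t+1},\,2X_t+y\},\qquad \kappa_t=\bar\sigma-Qz_t=\bar\sigma-z_t+Mz_t.$$

The vector $z_t$ is nonnegative and supported in $S_{t+1}$. Because $M\ge0$, two bounds hold at each node $v$.

- **(i)** If $z_t(v)=x_{t+1}(v)$, then $\kappa_t(v)\le\sigma_{t+1}(v)$.
- **(ii)** If $z_t(v)\ge2X_t(v)$, then $\kappa_t(v)\le\big(2(\bar\sigma-QX_t)+My\big)(v)\le5w_v$.

Fix $v$ and split the rounds into three kinds.

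*Rounds with $v\notin S_{t+1}$.* If there are any, they form an interval $0,\dots,t^*$. Both bounds apply, since $z_t(v)=x_{t+1}(v)=X_t(v)=0$. As $v$ was not added in round $t^*$, we have $\sum_{i\le t^*}\sigma_i(v)<w_v$. Use (i) for $t<t^*$ and (ii) for $t^*$. These rounds contribute at most $6w_v$ to $\sum_t\kappa_t(v)$.

*Rounds with $v\in S_{t+1}$ and $z_t(v)=x_{t+1}(v)$.* By (i), $\kappa_t(v)\le0$.

*The remaining rounds.* Here $x_{t+1}(v)>z_t(v)=2X_t(v)+y(v)$, so (ii) applies. Moreover $y(v)>0$ and

$$(x_{t+1}+y)(v)>2(x_t+y)(v).$$

The sequence $(x_t+y)(v)$ is nondecreasing, from $y(v)$ to $(1+m/\alpha)y(v)$. So there are at most $\log_2(1+m/\alpha)$ such rounds.

Altogether, $T\bar\sigma-Q\sum_tz_t\le Hw$. Since $T\bar\sigma=H\sigma$, the vector $H^{-1}\sum_tz_t$ shows that $S_T$ spreads $\sigma$.

**Size.** Let $W_\ell$ be the largest possible value of $w(S)$ at level $\ell$. The nodes added by the accumulation rule have total capacity at most $TB^{\ell-1}$. Hence $W_0=0$ and $W_\ell\le T(W_{\ell-1}+B^{\ell-1})$, which gives $W_\ell\le(4HB)^\ell$. The claim follows from $B^q\le2^qN$ and $H=O(q+\log(N/\alpha))$.

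**Time.** There are $T^{q-\ell}$ calls at level $\ell$, each with $T$ rounds. Below the top level, every nonzero input entry exceeds $1$, so an input at level $\ell$ has at most $B^\ell$ nonzeros. The total size of all uses of Lemma B.1 is therefore

$$O\Big(Tz+\sum_{\ell=1}^qT^{q-\ell+1}(4HB)^\ell\Big)=O\big(Tz+T(4HB)^q\big).$$

The solves and the bookkeeping add a factor $\Lambda^{O(1)}$. Every column that is read belongs to the final set. ∎

### B.3 Proofs for random-walk GDEs

Put $\Delta_S^k=P^k-P_S^k\ge0$. Its $(v,u)$ entry is the probability that a walk from $u$ is at $v$ at time $k$ and has been outside $S$ at some time $j\le k$.

In this subsection, spreading refers to $w=d$ and $M=\beta P$, where $\beta=1-1/(4K)$ and $K\ge2$ is an integer. We first bound $\Delta_S^k$ on average over time, and then at its peak.

**Lemma B.2.** *If $S$ spreads $\sigma$, then $\sum_{k<L}\Delta_S^k\sigma\le2Ld$ for all $L\le2K+1$.*

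*Proof.* Let $x$ be a witness, so $\sigma\le d+x-\beta Px$. We have $\Delta_S^kd\le P^kd=d$. Since $x$ is supported in $S$, we also have $\Delta_S^0x=0$ and $\Delta_S^kPx=\Delta_S^{k+1}x$. Telescoping gives

$$\sum_{k<L}\beta^k\Delta_S^k\sigma\le Ld-\beta^L\Delta_S^Lx\le Ld.$$

Finally, $\beta^k\ge1/2$ for $k\le2K$. ∎

**Lemma B.3.** *Let $a(k)=\sum_i\gamma_i\lambda_i^k$ be a finite sum with $\lambda_i\in[-1,1]$ and $\sum_i|\gamma_i|\le\Gamma$. Suppose $a(k)\ge0$ for all integers $k\ge0$. Then for every integer $r\ge1$,*

$$a(k)\le\frac{20r}{k+1}\sum_{j\le2k}a(j)+4^{-r}\Gamma.$$

*Proof.* This is trivial for $k<10r$. Otherwise put $h=2\lfloor k/(10r)\rfloor$ and

$$g(t)=\sum_{\lambda_i\ne0}\gamma_i\operatorname{sgn}(\lambda_i)^k|\lambda_i|^t\qquad(t>0).$$

Then $g$ agrees with $a$ at the positive integers of the same parity as $k$. Also $|g^{(m)}(t)|\le\Gamma m!/t^m$, because $x^me^{-xt}\le m!/t^m$ for $x\ge0$.

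Take $j\equiv k\pmod2$ with $-h/2<j-k\le h/2$, and interpolate $g$ at the points $j+ih$, $|i|\le r$. These lie in $[0.7k,1.3k]$. So the Lagrange remainder at $k$ is at most $\Gamma(3/7)^{2r+1}\le4^{-r}\Gamma$.

Put $\theta=(k-j)/h\in[-\frac12,\frac12]$. The Lagrange weight of the point $j+ih$ has absolute value

$$\frac{|\theta|}{|\theta-i|}\cdot\frac{\prod_{l=1}^r(l^2-\theta^2)}{(r+i)!\,(r-i)!}\le1,$$

where the first factor is read as $1$ for $i=0$. Hence $a(k)\le\sum_{|i|\le r}a(j+ih)+4^{-r}\Gamma$.

There are $h/2\ge(k+1)/(20r)$ choices of $j$, and their interpolation points are disjoint. Averaging over $j$ proves the lemma. ∎

**Lemma B.4.** *If $S$ spreads $\sigma$ and $\|\sigma\|_1\le N$, where $N\ge2$, then for every $v$,*

$$\sum_u\sigma_u\max_{k\le K}\frac{\Delta_S^k(v,u)}{d_v}\le C_0\log N\log K,$$

*where $C_0$ is an absolute constant.*

*Proof.* Let $W=D^{-1/2}AD^{-1/2}$. Then

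$$a_u(k):=\frac{\Delta_S^k(v,u)}{d_v}=\frac{W^k(v,u)-W_S^k(v,u)}{\sqrt{d_ud_v}}.$$

Both $W$ and $W_S$ are symmetric contractions. By the spectral theorem and Cauchy–Schwarz, Lemma B.3 applies with $\Gamma=2$. Since $1/(k+1)\le2/(j+1)$ for $j\le2k$,

$$\max_{k\le K}a_u(k)\le40r\sum_{j\le2K}\frac{a_u(j)}{j+1}+2\cdot4^{-r}.$$

Multiply by $\sigma_u$ and sum over $u$. By Lemma B.2 and summation by parts, the result is at most $80r(1+\ln(2K+1))+2\cdot4^{-r}N$. Take $r=\lceil\log_2N\rceil$. ∎

The next lemma, a standard energy estimate, disposes of very long walks.

**Lemma B.5.** *If $\operatorname{vol}(V)\ge8\mu$ and $k\ge256\mu^3$, then $P^k\mathbf s\le d/(2\mu)$.*

*Proof.* Let $g=D^{-1}(P^k+P^{k+1})\mathbf s/2$. Since $\|D^{-1/2}\mathbf s\|_2\le1$, the spectral theorem gives

$$\sum_{\text{edges }uv}(g_u-g_v)^2\le\max_{|\lambda|\le1}\frac{\lambda^{2k}(1+\lambda)^2(1-\lambda)}4\le\frac1{2(k+1)}.$$

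If the claim fails at $v$, then $g_v>1/(4\mu)$. As $\sum_ud_ug_u=1$, the set $\{g>1/(8\mu)\}$ has volume below $8\mu$. So a simple path with fewer than $8\mu$ edges leads from $v$ out of this set. By Cauchy–Schwarz along the path, the sum above exceeds $(8\mu)^{-3}$. This forces $k+1<256\mu^3$, a contradiction. ∎

**Lemma B.6.** *For nonempty $S$, every eigenvalue $\lambda$ of $P_S$ satisfies $|\lambda|\le1-\operatorname{vol}(S)^{-2}$, unless $S=V$ and $\lambda=\pm1$.*

*Proof.* Let $\lambda\ne0$ and $\varsigma=\operatorname{sgn}\lambda$. Let $\phi$ be a corresponding eigenvector of $P_S^\top$ with $\sum_vd_v\phi_v^2=1$. It vanishes outside $S$, and

$$1-|\lambda|=\sum_{\text{edges }uv}(\phi_u-\varsigma\phi_v)^2.$$

After a change of sign, some $v_0$ has $\phi(v_0)\ge\operatorname{vol}(S)^{-1/2}$.

Suppose some walk $v_0,\dots,v_l$ has $\varsigma^l\phi(v_l)\le0$, and take a shortest one. The nodes $v_0,\dots,v_{l-1}$ lie in $S$. They are distinct, because a repeated node would have the same value of $\varsigma^i$ at both visits and the walk could be shortened. Also $v_l\ne v_{l-2}$. So the walk has $l\le|S|$ distinct edges, and Cauchy–Schwarz gives $1-|\lambda|\ge\phi(v_0)^2/l\ge\operatorname{vol}(S)^{-2}$.

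If there is no such walk, then $S=V$ and $\varsigma\phi_u\phi_v>0$ on every edge. So $|\phi|$ is a positive eigenvector of $P^\top$ with eigenvalue $|\lambda|$, which forces $|\lambda|=1$. ∎

**Lemma B.7.** *Let $F(z)=\sum_kc_kz^k$ have real coefficients with $\sum_k|c_k|\le1$. Let $S\ne\emptyset$, $\zeta\in(0,1)$ and $L=\log_2(4\operatorname{vol}(S)/\zeta)$. Then $\sum_kc_kP_S^k\mathbf s$ can be computed to $\ell_1$ error $\zeta$ with $O(L^2)$ evaluations of $F$ and expected time $\operatorname{vol}(S)L^{O(1)}$.*

*Proof.* Work in $\mathbb R^S$. Let $W=D^{-1/2}P_SD^{1/2}$, $u=D^{-1/2}I_S\mathbf s$ and $\gamma=\operatorname{vol}(S)^{-2}$. The matrix $W$ is symmetric and $\|u\|_2\le1$. It suffices to approximate $F(W)u$ to $\ell_2$ error $\zeta/\sqrt{\operatorname{vol}(S)}$.

If $S=V$, the eigenvectors for $\pm1$ are $D^{1/2}\mathbf 1$ and, in a bipartite graph, its sign-alternating version. We treat these components exactly. By Lemma B.6, we may then assume that $u$ involves only eigenvalues with $|\lambda|\le1-\gamma$.

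*Expansion.* Let $\|\cdot\|$ denote the $\ell_2$ norm of the Taylor coefficients. For real $a$ with $|a|<1$, put

$$\chi_a(z)=\frac{\sqrt{1-a^2}}{1-az},\qquad b_a(z)=\frac{z-a}{1-az}.$$

Then $\|\chi_a\|=1$ and $\langle F,\chi_a\rangle=\sqrt{1-a^2}\,F(a)$. Multiplication by $b_a$ preserves the norm, since $|b_a|=1$ on the unit circle. Given distinct $a_1,\dots,a_m$, set $F_0=F$ and

$$\omega_i=\sqrt{1-a_i^2}\,F_{i-1}(a_i),\qquad F_i=\frac{F_{i-1}-\omega_i\chi_{a_i}}{b_{a_i}}.$$

The numerator vanishes at $a_i$, so $F_i$ is analytic in the disk, and $\|F_i\|^2=\|F_{i-1}\|^2-\omega_i^2$. Hence $|\omega_i|\le1$, and $|F_m(x)|\le(1-x^2)^{-1/2}$ for real $|x|<1$. Unrolling the recursion gives

$$F=\sum_{i=1}^m\omega_i\chi_{a_i}\prod_{j<i}b_{a_j}+F_m\prod_{j\le m}b_{a_j}. \tag{6}$$

The same recursion computes all $\omega_i$ from the values $F(a_j)$ in $O(m^2)$ operations.

*Choice of points.* For an integer $r\ge1$, let $\rho=1+1/r$, and let $j_0$ be the least integer with $\rho^{j_0}\ge2/\gamma$. Use the points $a=(\rho^j-1)/(\rho^j+1)$ for $|j|\le j_0+r$. There are $m=O(r\log(2/\gamma))$ of them, and each has $1-|a|\ge\gamma/7$.

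For $|x|\le1-\gamma$, the number $\xi=(1+x)/(1-x)$ lies in $[\gamma/2,2/\gamma]$, and $b_a(x)=(\xi-\rho^j)/(\xi+\rho^j)$. At least $r$ of the points have $1\le\rho^j/\xi\le3$, and hence $|b_a(x)|\le1/2$. So the last term of (6) is at most $2^{-r}/\sqrt\gamma$ at $x$, and some $r=O(L)$ suffices.

*Solves.* Put $u_0=u$, $y_i=(I-a_iW)^{-1}u_{i-1}$ and $u_i=(W-a_iI)y_i$. The sum in (6), applied to $u$, equals $\sum_i\omega_i\sqrt{1-a_i^2}\,y_i$.

Suppose each solve has $\ell_2$ error at most $\zeta'$. Since $\|b_a(W)\|_2\le1$, the error in $u_i$ is at most $2i\zeta'$. The error in the sum is then $O(m^2\zeta'/\gamma)$, so we can take $\log(1/\zeta')=O(L)$. Each system is diagonally similar to $I-a_iP_S$, and $\|a_iP_S\|_1\le1-\gamma/7$. Fact 2.1 applies, and the changes of norm cost only factors polynomial in $\operatorname{vol}(S)$. ∎

**Proof of Theorem 3.3.** A breadth-first search decides in $O(\mu)$ queries whether $\operatorname{vol}(V)<8\mu$. If so, take $S=V$ and go to Step 4. Otherwise put $K=256\mu^3$, $\delta'=\delta/4$ and $t_k=\operatorname{tail}_\mu(P^k\mathbf s)$. Starting from $S=\emptyset$, we enlarge $S$ in phases, each consisting of Steps 1 and 2.

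*Step 1: one source that dominates all exit distributions.* Let $\nu_j(u)$ be the probability that the walk from $\mathbf s$ is first outside $S$ at time $j$, at node $u$. Put

$$\nu_{\le k}=\sum_{j\le k}\nu_j=(I-I_S)\Big(\mathbf s+P\sum_{j<k}P_S^j\mathbf s\Big),\qquad E_S(k)=\|\nu_{\le k}\|_1=\|\Delta_S^k\mathbf s\|_1.$$

For $k\le K$, apply Lemma B.7 to $K^{-1}\sum_{j<k}z^j$. The vector $\nu_{\le k}$ is supported on a known set of at most $\operatorname{vol}(S)+\mu$ nodes. Adding the error bound at each of them, we can compute

$$\tilde\nu_k\ge\nu_{\le k}\quad\text{with}\quad\|\tilde\nu_k\|_1\le E_S(k)+\delta'.$$

Set $\tilde\nu_{-1}=0$. Let $\Theta$ be the set of powers of two in $[\delta',2]$. For each $\theta\in\Theta$, binary search finds $k_\theta\in\{-1,\dots,K\}$ such that $\|\tilde\nu_{k_\theta}\|_1\le\theta$, and either $k_\theta=K$ or $\|\tilde\nu_{k_\theta+1}\|_1>\theta$. Since $E_S$ is nondecreasing, every $k\le K$ with $E_S(k)+\delta'\le\theta$ satisfies $k\le k_\theta$.

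Let $Z=C\mu\Lambda^2$, $N=Z|\Theta|$ and

$$\sigma=Z\sum_{\theta\in\Theta}\tilde\nu_{k_\theta}/\theta.$$

Then $\|\sigma\|_1\le N$. For $k\le K$, the least $\theta\ge E_S(k)+\delta'$ shows that

$$\nu_{\le k}\le\frac{2(E_S(k)+\delta')}{Z}\,\sigma. \tag{7}$$

Fix the absolute constant $C$ large enough that $Z\ge4\mu C_0\log N\log K$.

*Step 2: contraction.* Let $S'=S\cup\text{Spread}(\sigma,q)$. A walk leaves $S$ no later than it leaves $S'$. So the Markov property gives

$$\Delta_{S'}^k\mathbf s=\sum_{j\le k}\Delta_{S'}^{k-j}\nu_j.$$

By (7) and Lemma B.4, for every $k\le K$ and every $v$,

$$\frac{(\Delta_{S'}^k\mathbf s)_v}{d_v}\le\sum_u\nu_{\le k}(u)\max_{j\le K}\frac{\Delta_{S'}^j(v,u)}{d_v}\le\frac{E_S(k)+\delta'}{2\mu}. \tag{8}$$

We also have $\Delta_{S'}^k\mathbf s\le P^k\mathbf s$. Use (8) on a set attaining $t_k$ and this second bound outside it. We obtain

$$E_{S'}(k)\le t_k+\tfrac12\big(E_S(k)+\delta'\big).$$

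*Step 3: iteration.* After $\lceil\log_2(2/\delta)\rceil$ phases, $E_S(k)\le2t_k+\delta'+\delta/2$ for all $k\le K$. Run one more phase. By (8), the final set satisfies

$$0\le\Delta_S^k\mathbf s\le\frac{t_k+\delta/2}{\mu}\,d \tag{9}$$

for $k\le K$. For $k>K$, Lemma B.5 gives $P^k\mathbf s\le d/(2\mu)$, and hence $t_k\ge1/2$. So (9) holds for all $k$.

There are $O(\Lambda)$ phases, and $N=O(\mu\Lambda^3)$. By Theorem 3.2, each phase adds volume $\tilde O(\mu)$, so $\sigma$ always has $\tilde O(\mu)$ nonzeros. A phase makes $O(\Lambda^2)$ uses of Lemma B.7 and one call to Spread. This gives the stated time and query bounds.

*Step 4: arbitrary coefficients.* Inequality (9) is trivial if $S=V$. Let $f^S=\sum_kc_kP_S^k\mathbf s$. The tail is a minimum of linear functions, so $\sum_kc_kt_k\le\operatorname{tail}_\mu(f)$. Averaging (9) gives

$$0\le f-f^S\le\min\Big\{f,\ \frac{\operatorname{tail}_\mu(f)+\delta/2}{\mu}\,d\Big\}.$$

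By Lemma B.7, compute $\hat f$ with $\|\hat f-f^S\|_1\le\delta/(2\mu)$. This proves (3). For (4), use the second term of the minimum on a set attaining $\operatorname{tail}_{\mu_0}(f)$ and the first term outside it, and note that $\operatorname{tail}_\mu\le\operatorname{tail}_{\mu_0}$. For (5), use $\|f-f^S\|_1=1-f^S(V)$. ∎

**Proof of Corollary 3.4.** Put $\delta=\eta\epsilon/4$. Apply Theorem 3.3 with $\mu=2,4,8,\dots$ until $1-\hat f(V)\le(1+\eta)\epsilon-\delta$. The output is correct by (5). Once $\mu\ge2\mu^*/\eta$, inequality (4) with $\mu_0=\mu^*$ gives

$$1-\hat f(V)\le\|\hat f-f\|_1\le(1+\eta/2)\epsilon+\delta=(1+\eta)\epsilon-\delta,$$

so the search stops. The running times form a geometric sum. ∎

### B.4 Proofs for diagonally dominant systems

**Lemma B.8.** *Let $M\ge0$, and suppose $S$ spreads $\sigma$. Then $(R_{S\cap U}\sigma)(U)\le w(U)$ for every $U\subseteq V$.*

*Proof.* Let $h=R_{S\cap U}^\top\mathbf 1_U$. By Lemma B.1, $0\le h\le\mathbf 1_U$, and $Q^\top h=0$ on $S\cap U$. On $S\setminus U$ we have $h=0$, so $Q^\top h=-M^\top h\le0$ there. For a witness $x$,

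$$h^\top\sigma\le h^\top w+(Q^\top h)^\top x\le w(U).\qquad∎$$

**Proof of Theorem 3.5.** Scale so that $\|b\|_1=1$. Let $x^*$ attain the minimum $\mathrm{OPT}$ in the theorem. Put

$$L=\lceil\log_2(4/\delta)\rceil,\qquad J=\Lambda^{Cq}/\eta,\qquad N=8J\mu/\eta,$$

where $C$ is a large absolute constant. Start from $S_0=\emptyset$. In phase $i=0,\dots,L-1$, do the following.

1. By Lemma B.1, compute $\tilde r\ge|R_{S_i}b|$ with $\|\tilde r\|_1\le\|R_{S_i}b\|_1+\delta/4$. If $\tilde r=0$, keep $S_i$ as the final set.
2. Set $w=d$ on $S_i$ and $w=Jd$ elsewhere.
3. Run Spread for $|M|$, with these capacities, on $N\tilde r/\|\tilde r\|_1$. Add its output to $S_i$ to obtain $S_{i+1}$.

*Volume and time.* By Theorem 3.2, Spread returns a set of capacity at most $\Gamma N$, where $\Gamma=O(q+\log(N/\alpha))^q=O(C\Lambda^2)^q$. New nodes have capacity $Jd_v$, so a phase adds volume at most $\Gamma N/J=8\Gamma\mu/\eta$.

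For large $C$ we have $8L\Gamma\le\Lambda^{Cq}$. Hence $\operatorname{vol}(S_i)\le J\mu$ in all phases. In particular $\tilde r$ has at most $N$ nonzeros, and Theorem 3.2 gives the stated time.

*Residual.* Let $U=S_i\cup\operatorname{supp}x^*$. Then $w(U)\le2J\mu$. By Lemma B.1,

$$\|R_Ub\|_1=\|R_U(b-Qx^*)\|_1\le\mathrm{OPT}.$$

Let $X=S_{i+1}\cap U$, which contains $S_i$. Put $r=R_Xb=R_XR_{S_i}b$, so that $|r|\le R_X^+\tilde r$. Lemma B.8 for $|M|$ gives

$$\|I_Ur\|_1\le\frac{\|\tilde r\|_1}{N}\,w(U)\le\frac\eta4\|\tilde r\|_1.$$

Since $X\subseteq U$, we have $R_Ub=R_Ur=(I-I_U)r+R_UI_Ur$. Therefore $\|(I-I_U)r\|_1\le\mathrm{OPT}+\|I_Ur\|_1$. Since $X\subseteq S_{i+1}$,

$$\|R_{S_{i+1}}b\|_1\le\|r\|_1\le\mathrm{OPT}+\frac\eta2\Big(\|R_{S_i}b\|_1+\frac\delta4\Big).$$

After $L$ phases,

$$\|R_{S_L}b\|_1\le\frac{\mathrm{OPT}}{1-\eta/2}+\frac\delta4+2^{-L}\le(1+\eta)\mathrm{OPT}+\frac\delta2.$$

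Lemma B.1 with $\zeta=\delta/2$ now provides $\hat x$. ∎

### B.5 Proof of Proposition 5.1

**Katz centrality.** Take the complete binary tree of depth $h\ge5$, and group its leaves into blocks of eight according to their ancestor three levels up. Turn the leftmost block into a clique, and place $s$ in it. Also turn one hidden block into a clique, chosen uniformly among the $2^{h-4}$ blocks in the right half.

All these graphs are isomorphic, and each has an automorphism exchanging the two cliques. The maximum degree is $8$, and $\lambda=\|A\|_2\in[7,8]$.

Let $\phi$ be the Perron vector with $\|\phi\|_1=1$, and let $m_j$ be its mass at distance at least $j$ from the cliques. Summing the eigenvalue equation over these sets gives

$$7m_1\le3m_1+(1-m_1),\qquad 7m_{j+1}\le3m_j\quad(j\ge1).$$

So $m_1\le1/5$, each clique has mass at least $2/5$, and $m_j\le2^{-j}$. The nodes within distance $j$ of the cliques have volume $O(2^j)$. Thus $\operatorname{loc}_\epsilon(\phi)=O(1/\epsilon)$.

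Let $\psi=\phi/\|\phi\|_2$. Adjacent entries differ by a factor of at most $8$, so $\psi_{\min}\ge8^{-2h}n^{-1/2}=n^{-O(1)}$. Write a unit vector orthogonal to $\psi$ as $x_v=g_v\psi_v$. Then $g$ changes sign and $\max|g|\ge1$. Along a path of length at most $2h$, Cauchy–Schwarz gives

$$\lambda-x^\top Ax=\sum_{\text{edges }uv}\psi_u\psi_v(g_u-g_v)^2\ge\frac{\psi_{\min}^2}{2h}.$$

So the spectral gap is at least $n^{-O(1)}$. For $\alpha=(1-n^{-C})/\lambda$, it follows that $f=n^C\psi_s\psi+e$, where $\|e\|_1\le n^{O(1)}$ with an exponent independent of $C$. For large $C$, $\|\bar f-\phi\|_1\le1/n$. Together with (2), this proves both localization claims.

An estimate within $1/6$ of $\bar f$ is within less than $1/5$ of $\phi$. Among the right-hand blocks, it therefore has its largest sum on the hidden one. Queries outside that block reveal only that they missed it. So $k$ queries identify it with probability at most $(k+1)/2^{h-4}$, and $k=\Omega(n)$ is necessary.

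**Directed PPR.** Take a directed $n$-cycle, and replace the outgoing edge of a uniformly random node $t$ by a self-loop. Then $f_t\ge(1-\alpha)^n\ge1-1/n$, which gives both localization claims. An estimate within $1/6$ identifies $t$, and $k$ queries do so with probability at most $(k+1)/n$. ∎
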